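# Double descent has upper critical dimension four in a local random features model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that the variance of ridge-less regression diverges as $1/\varepsilon$ at relative distance $\varepsilon$ from the interpolation threshold. We determine when this prediction holds in a model where the features are local. Data points lie on a $d$-dimensional torus, each feature has an exponentially decaying receptive field and a complex Gaussian amplitude, and the teacher is linear with label noise. We take the thermodynamic limit first and the ridge-less limit second. The bias and training error then equal their mean-field values in every dimension, but the variance has its mean-field order if and only if $d\ge5$. For $d=4$ it diverges as a strictly larger power of $1/\varepsilon$. For $d=3$ it grows as $\exp(\Theta(1/\varepsilon))$. For $d=2$ it is finite near the threshold but at least exponential in $1/\varepsilon$. For $d=1$ it is infinite on a whole interval on each side of the threshold. These results hold for every fixed number of features per site.

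## I. Introduction

The test error of a statistical model often peaks when the number of fit parameters $N_p$ equals the number of training points $M$, and falls again as more parameters are added [1]. Rocks and Mehta [2] used the cavity method to describe this peak as a second-order phase transition. In their solutions the bias stays finite, while the variance and a susceptibility diverge as $|\alpha-1|^{-1}$, where $\alpha=N_p/M$.

This is a mean-field exponent. In the models of Ref. [2], every data point constrains every parameter about equally. In many architectures, however, a feature responds mainly to a small region of the data. For such models one must ask the usual question about a mean-field transition: does its exponent survive in finite dimension, and if so, above which dimension? We answer this question for a minimal model with local features.

### A. Relation to Previous Work

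Mean-field formulas for the test error have been proved for independent features [3], for random features [4], and under concentration assumptions on quadratic forms [5]. Li and Goldenfeld [6] compute critical exponents of double descent by dynamical mean-field theory. Huang et al. [7] use local laws to show that the zero pattern of a design can move and multiply the peaks.

The distribution-free results of Holzmüller [8] and Mourtada [9] show that the noise variance is asymptotically at least its mean-field value. They leave open how much larger it can be. Spectra that differ from the Marchenko–Pastur law are known for special low-dimensional ensembles, such as random Vandermonde matrices [10] and point impurities in a Landau level [11]. To our knowledge, no earlier work establishes a critical dimension for the interpolation transition.

The number four is suggested by the arguments of Harris [12] and of Imry and Ma [13]. The closest rigorous result is that of Dario, Harel and Peled [14], who prove that uniformly convex surfaces in a random field are localized exactly when $d\ge5$. We follow their strategy of controlling the response to the field through a Green's function. Their theorem does not apply here, because our surface has unbounded interaction range and is not uniformly convex, and because we need exponential moments of its height.

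### B. Overview of Approach

We first show that the cavity equations of our model become exact, at finite size and for a Poisson number of samples, once a constant in them is replaced by independent Gamma variables. This step combines the Poisson determinant identity of Dereziński, Liang and Mahoney [15] with a change of variables. The latter is related to the moment map used for random polynomial systems [16] and to the Nicolai map of supersymmetric field theory [17].

The resulting equations describe a surface in a random field, and the variance is an exponential moment of its height. We bound this moment from above by Gaussian concentration. We bound it from below by tilting the field on a cube or, for $d=4$, on a nested sequence of cubes.

### C. Summary of Major Results

For the model and order of limits in Sec. II, we prove the following.

- The ridge-less bias and training error do not depend on the dimension.
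- For $d\ge5$, the variance is within a constant factor of its mean-field value, uniformly up to the threshold.
- For $d=4$ and $W$ features per site, the variance lies between two powers of $1/\varepsilon$ whose exponents exceed $1$ by order $1/W$.
- For $d=2,3$, the variance has an essential singularity. For $d=3$ we determine the order of its logarithm.
- For $d=1$, the peak widens into an interval of infinite variance.

### D. Organization of Paper

Section II defines the model, and Sec. III expresses bias and variance through the Hessian spectrum. Section IV states the results, and Secs. V and VI discuss them. All proofs are in the Supplemental Material.

## II. Theoretical Setup

### A. Local Features Model

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, with $V=L^d$ sites and graph distance $|u-v|$. Each site carries $W\ge1$ features, so $N_p=WV$. The receptive fields are
$$S_{uv}=\frac{e^{-|u-v|}}{\sum_{r\in\mathbb T}e^{-|r|}}.$$
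A data point has a uniformly random position $u\in\mathbb T$ and features
$$z_{v,l}=\sqrt{S_{uv}/W}\;\zeta_{v,l},\qquad v\in\mathbb T,\quad 1\le l\le W,$$
where the $\zeta_{v,l}$ are independent standard complex Gaussians. The feature covariance is $I/N_p$ for every $d$, as in the linear regression model of Ref. [2].

### B. Data Distribution (Teacher Model)

The label is $y=z\cdot\beta+\xi$, where $z\cdot\beta=\sum_jz_j\beta_j$. The vector $\beta$ is fixed, with $\|\beta\|^2=N_p\sigma_\beta^2$. The noise $\xi$ is independent and centered, with variance $\sigma^2>0$.

### C. Fitting Procedure

We draw $M=\lfloor N_p/\alpha\rfloor$ independent data points and collect their features in the rows of a matrix $Z$. The student minimizes $\|y-Zw\|^2+\lambda\|w\|^2$, which gives
$$\hat w=GZ^*y,\qquad G=(\lambda+H)^{-1},\qquad H=Z^*Z.$$

### D. Hessian Matrix and Thermodynamic Limit

We let $L\to\infty$ with $d$, $W$ and $\alpha$ fixed. The mean eigenvalue distributions of $H$ have bounded first moments and are therefore tight. Let $\mu$ be any weak limit point. Thermodynamic limits are taken along the corresponding subsequence, and our results hold for every such choice. The ridge-less limit $\lambda\to0$ is taken afterwards.

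## III. Bias-Variance Decomposition

As in Ref. [2], bias and variance are defined by averaging over the whole training set:
$$\mathrm{Bias}^2=\frac{\|\beta-\mathbb E\hat w\|^2}{N_p},\qquad \mathrm{Var}=\frac{\mathbb E\|\hat w-\mathbb E\hat w\|^2}{N_p}.$$
The test error is $\mathrm{Bias}^2+\mathrm{Var}+\sigma^2$. The training error is $\mathcal E_{\rm train}=\mathbb E\|y-Z\hat w\|^2/M$.

The law of $z$ is invariant under phase changes of single coordinates, translations, and permutations within a site. Hence the mean of any function of $H$ is a multiple of the identity. Define the susceptibilities
$$\nu=\int\frac{d\mu(x)}{\lambda+x},\qquad \bar\chi=1-\alpha+\alpha\lambda\nu.$$
Since $\beta-\hat w=\lambda G\beta-GZ^*\xi$ and $y-Z\hat w=\lambda(\lambda+ZZ^*)^{-1}y$, the thermodynamic limits are
$$\begin{aligned}
\mathrm{Bias}^2&=\sigma_\beta^2\lambda^2\nu^2,\\
\mathrm{Var}&=\int\frac{\sigma_\beta^2\lambda^2+\sigma^2x}{(\lambda+x)^2}\,d\mu-\mathrm{Bias}^2,\\
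\mathcal E_{\rm train}&=\sigma^2(1-\alpha)+\alpha\lambda^2\int\frac{\sigma_\beta^2x+\sigma^2}{(\lambda+x)^2}\,d\mu.
\end{aligned}\tag{1}$$

The mean-field equations of Ref. [2] are $\nu(\lambda+\bar\chi/\alpha)=1$ and $1/\bar\chi=1+\nu$. They hold exactly when
$$J(\lambda)=\bar\chi\,(1+\nu)$$
equals one. We use $J$ to measure the failure of mean-field theory.

## IV. Results

### A. General Solutions

Our starting point requires only phase symmetry. Write $\mathrm{Ein}(x)=\int_0^x(1-e^{-y})\,dy/y$.

**Proposition 1.** Let $z\in\mathbb C^N$ satisfy $\mathbb E\|z\|^2<\infty$, with a law invariant under a phase change of any coordinate. Let $Z$ have a Poisson number of independent rows with this law, the mean number being $M$. Fix $\lambda>0$ and define
$$\Phi(t)=\lambda\sum_je^{t_j}+M\,\mathbb E\,\mathrm{Ein}\Big(\Big|\sum_jz_je^{t_j/2}\Big|^2\Big).$$
Then $\nabla\Phi$ is a diffeomorphism from $\mathbb R^N$ onto $(0,\infty)^N$. Given $Z$, draw a circular complex Gaussian vector $\psi$ with covariance $G$, and put $t_j=\log|\psi_j|^2$. Under the joint law of $Z$ and $\psi$, the coordinates of $\nabla\Phi(t)$ are independent exponentials of mean one.

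For the local features model, put $\rho=1/\alpha$ and $s_v=W^{-1}\sum_l|\psi_{v,l}|^2$. Proposition 1 then gives
$$s_v\Big(\lambda+\rho\sum_uS_{uv}\chi_u\Big)=m_v,\qquad \frac1{\chi_u}=1+\sum_vS_{uv}s_v,\tag{2}$$
where the $m_v$ are independent Gamma variables with shape $W$ and mean one. The susceptibilities are the limits of $\mathbb Es_v$ and $\mathbb E\chi_u$. Replacing every $m_v$ by $1$ recovers mean-field theory.

### B. Local Features Model

**Theorem 1.** For all $d,W\ge1$ and $\alpha\ne1$, the limit $J_0=\lim_{\lambda\to0}J(\lambda)$ exists in $[1,\infty]$. The ridge-less errors are:

| | $\alpha<1$ | $\alpha>1$ |
|---|---|---|
| $\mathcal E_{\rm train}$ | $\sigma^2(1-\alpha)$ | $0$ |
| $\mathrm{Bias}^2$ | $0$ | $\sigma_\beta^2\dfrac{(\alpha-1)^2}{\alpha^2}$ |
| $\mathrm{Var}$ | $\sigma^2\Big(\dfrac{J_0}{1-\alpha}-1\Big)$ | $\sigma_\beta^2\dfrac{\alpha-1}{\alpha^2}+\sigma^2\dfrac{J_0}{\alpha-1}$ |

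With $J_0=1$, these are the linear-teacher formulas of Ref. [2]. Our main result describes $J_0$ in terms of $\varepsilon=|1-1/\alpha|$.

**Theorem 2.** Let $W\ge1$. There are constants $c,C>0$ depending only on $d$, and $c_W,\varepsilon_0>0$ depending only on $d$ and $W$, with the following properties.

If $d\ge5$, then for all $\alpha>0$ and $\lambda>0$,
$$1\le J(\lambda)\le e^{C\alpha/W}.$$
If $d\le4$ and $0<\varepsilon\le\varepsilon_0$, then on either side of the threshold,
$$\begin{aligned}
d=4:&\qquad c\,\varepsilon^{-c/W}\le J_0\le C\varepsilon^{-C/W},\\
d=3:&\qquad e^{c_W/\varepsilon}\le J_0\le e^{C/\varepsilon},\\
d=2:&\qquad e^{c_W/\varepsilon}\le J_0\le e^{C/\varepsilon^3},\\
d=1:&\qquad J_0=\infty.
\end{aligned}$$
In particular, the ridge-less variance has order $|\alpha-1|^{-1}$ as $\alpha\to1$ if and only if $d\ge5$.

## V. Understanding double descent in finite dimension

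### A. The feature covariance does not determine the peak

The models in Theorem 2 share the same covariance and threshold, and the same ridge-less bias and training error. The conclusion of Ref. [2] that the divergence comes entirely from the variance therefore holds in all of them. The form of the divergence, however, ranges from a simple pole to an interval of infinite variance. For $d\le4$, no fixed $W$ restores the mean-field exponent.

### B. Overfitting stems from regions on the wrong side of the threshold

The following heuristic explains the rates. A cube of side $R$ lies on the opposite side of the threshold with probability about $e^{-W\varepsilon^2R^d}$. Its imbalance between samples and features must be carried out through its boundary. In Eq. (2), this changes $\log s$ by about $\min(\varepsilon R^2,R)$.

For $d=3$, the gain and the cost balance at $R$ of order $1/\varepsilon$, which produces the exponential singularity. For $d=1$, the gain wins at all large $R$. For $d=4$, each dyadic scale contributes a factor $e^{\Theta(1/W)}$, and together these factors change the exponent.

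### C. Hidden signal produces the same singularities

Suppose that the labels have no noise, but the teacher uses further features of the same kind which the student cannot see. If their coefficients have the same nonzero norm at every site, their contribution to the label is Gaussian and independent of $z$. It is then exactly a noise $\xi$, and both theorems apply.

## VI. Conclusions

In the local features model, the interpolation transition has upper critical dimension four. The analysis has three limitations. Proposition 1 uses complex phases, and we do not treat real features. The estimates use the exponential form of the receptive fields. Finally, our bounds for $d=2$ do not match; the heuristic above suggests that $\log J_0$ has order $\varepsilon^{-2}$ there. It would also be interesting to know whether learned local features can avoid these singularities by adapting to the sample.

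## References

[1] M. Belkin, D. Hsu, S. Ma and S. Mandal, Proc. Natl. Acad. Sci. USA **116**, 15849 (2019).

[2] J. W. Rocks and P. Mehta, *Memorizing without overfitting: Bias, variance, and interpolation in over-parameterized models*, arXiv:2010.13933.

[3] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, arXiv:1903.08560.

[4] S. Mei and A. Montanari, Comm. Pure Appl. Math. **75**, 667 (2022).

[5] T. Misiakiewicz and B. Saeed, arXiv:2403.08938.

[6] C. Li and N. Goldenfeld, arXiv:2607.04135.

[7] K. H. Huang, H. Ye, S. Laha and M. Austern, arXiv:2607.24041.

[8] D. Holzmüller, arXiv:2010.01851.

[9] J. Mourtada, Ann. Statist. **50**, 2157 (2022).

[10] G. H. Tucci and P. A. Whiting, J. Theoret. Probab. **27**, 826 (2014).

[11] E. Brézin, D. J. Gross and C. Itzykson, Nucl. Phys. B **235**, 24 (1984).

[12] A. B. Harris, J. Phys. C **7**, 1671 (1974).

[13] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

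[14] P. Dario, M. Harel and R. Peled, *Random-field random surfaces*, arXiv:2101.02199.

[15] M. Dereziński, F. Liang and M. W. Mahoney, arXiv:1912.04533.

[16] G. Malajovich and J. M. Rojas, Theoret. Comput. Sci. **315**, 525 (2004).

[17] H. Nicolai, Phys. Lett. B **89**, 341 (1980); G. Parisi and N. Sourlas, Phys. Rev. Lett. **43**, 744 (1979).

[18] L. Saloff-Coste, *Lectures on finite Markov chains*, Lecture Notes in Math. **1665** (1997).

[19] B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. **1**, 188 (1991).

[20] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206** (1986).

[21] G. Stampacchia, Ann. Inst. Fourier **15**, 189 (1965).

---

# Supplemental Material

## S1. Exact Cavity Derivation

### A. Notation Conventions and Standard Inequalities

The constants $c,C$ depend only on $d$ and may change between lines. For $f:\mathbb T\to\mathbb R$, norms use counting measure, $\|f\|=\|f\|_2$, and $\|\nabla f\|^2=\sum_{u\sim u'}(f_u-f_{u'})^2$. We use three standard results.

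- **Sobolev and Nash inequalities** [18]. If $d\ge3$ and $f$ vanishes on at least half of $\mathbb T$, then $\|f\|_{2d/(d-2)}^2\le C\|\nabla f\|^2$. If $d=2$, every $f$ satisfies $\|f\|^2\le C\|\nabla f\|\,\|f\|_1+\|f\|_1^2/V$.
- **Maurey's inequality** [19]. If $F(\mathbf x)\le F'(\mathbf x')+|\mathbf x-\mathbf x'|^2/4+A$ for all $\mathbf x,\mathbf x'\in\mathbb R^n$, then $\mathbb Ee^{F}\,\mathbb Ee^{-F'}\le e^A$ under the standard Gaussian measure.
- **Pisier's inequality** [20]. Under the same measure, $\mathbb E|F-\mathbb EF|^q\le C_q\,\mathbb E|\nabla F|^q$ for Lipschitz $F$ and $q\ge1$.

### B. Proof of Proposition 1

We first recall the determinant identity of Ref. [15]. Let $A_i$ be the points of a Poisson process of matrices of rank at most one, and let $\bar A=\mathbb E\sum_iA_i$. Then
$$\mathbb E\det\Big(\lambda+\sum_iA_i\Big)=\det(\lambda+\bar A).$$
Indeed, $\det(\lambda+\sum_ix_iA_i)$ is affine in each $x_i$. Its value at $x_i=1$ is therefore the sum, over subsets $\{i_1,\dots,i_k\}$, of $D^k\det(\lambda I)[A_{i_1},\dots,A_{i_k}]$. The subsets of size $k$ contribute $D^k\det(\lambda I)[\bar A,\dots,\bar A]/k!$ in expectation, and Taylor's formula sums these terms.

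Given $Z$, the density of $\psi$ is
$$\pi^{-N}\det(\lambda+H)\,e^{-\lambda\|\psi\|^2}\prod_iw(z_i),\qquad w(z)=e^{-|z\cdot\psi|^2}.$$
Weighting a Poisson process by $\prod_iw(z_i)$ multiplies its intensity by $w$ and produces the factor $e^{-M\mathbb E(1-w)}$. The averaged density is thus
$$\pi^{-N}\det\big(\lambda+M\,\mathbb E[w\,\bar zz^T]\big)\,\exp\big(-\lambda\|\psi\|^2-M\,\mathbb E(1-w)\big).\tag{S1}$$

Let $K(\psi)=\lambda\|\psi\|^2+M\,\mathbb E\,\mathrm{Ein}(|z\cdot\psi|^2)$. It is $C^2$, because $\mathrm{Ein}(|\cdot|^2)$ has bounded second derivatives on $\mathbb C$. By phase invariance, $K(\psi)=\Phi(t)$. Since $x\,\mathrm{Ein}'(x)=1-e^{-x}$, the matrix in (S1) has entries
$$\frac{\partial^2K}{\partial\bar\psi_j\partial\psi_k}=\frac{\partial_j\partial_k\Phi}{\bar\psi_j\psi_k},$$
and the exponent in (S1) is $-\sum_j\partial_j\Phi$. In particular, $\nabla^2\Phi$ is positive definite. Integrating out the phases shows that $t$ has density
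$$\det\nabla^2\Phi(t)\,\exp\Big(-\sum_j\partial_j\Phi(t)\Big).$$

The function $\Phi$ is strictly convex and stays bounded as one coordinate tends to $-\infty$, so every $\partial_j\Phi$ is positive. For $m\in(0,\infty)^N$, the function $\Phi(t)-m\cdot t\ge\sum_j(\lambda e^{t_j}-m_jt_j)$ has a unique minimizer. Hence $\nabla\Phi$ is a diffeomorphism onto $(0,\infty)^N$, and $m=\nabla\Phi(t)$ has density $e^{-\sum_jm_j}$. ∎

### C. Self-consistency Equations

Replacing $M$ by a Poisson variable of mean $\rho N_p$ changes $H$ by a matrix of expected rank $O(\sqrt{N_p})$. It therefore leaves $\mu$ unchanged. From now on we use the Poisson model. In statements at finite $L$, the symbols $\nu$, $\bar\chi$ and $J$ denote their finite-$L$ values.

Given the position $u$, the variable $z\cdot\psi$ is complex Gaussian with variance $q_u=\sum_vS_{uv}s_v$. Differentiation in $q$ shows that $\mathbb E\,\mathrm{Ein}(q|\zeta|^2)=\log(1+q)$. Averaging the $W$ equations of Proposition 1 at each site now gives Eq. (2).

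Put $t_v=\log s_v$ and $\tau_u=-\log\chi_u$. Equation (2) reads $\nabla\Phi(t)=m$, where henceforth
$$\Phi(t)=\lambda\sum_ve^{t_v}+\rho\sum_u\log\Big(1+\sum_vS_{uv}e^{t_v}\Big).$$
As above, it has a unique solution, which is smooth in $m$ and $\rho$. Define
$$\pi_{uv}=\chi_uS_{uv}s_v,\qquad\pi_{u\emptyset}=\chi_u.$$
Then $\pi_u$ is a probability distribution on $\mathbb T\cup\{\emptyset\}$, and $\rho\sum_u\pi_{uv}=m_v-\lambda s_v$. Taking expectations and using translation invariance gives
$$\mathbb Es_v=\nu,\qquad\mathbb Ee^{\tau_u}=1+\nu,\qquad\mathbb Ee^{-\tau_u}=\bar\chi,\qquad\rho\bar\chi-\lambda\nu=\rho-1.\tag{S2}$$
Thus $J=\mathbb Ee^{\tau_0}\,\mathbb Ee^{-\tau_0}\ge1$. We also have
$$|\tau_u-\tau_{u'}|\le|u-u'|,\qquad\mathbb E\pi_{uv}\le\mathbb E\sqrt{\pi_{uv}}\le\sqrt J\,e^{-|u-v|/2}.\tag{S3}$$
The first bound holds because $S_{uv}\le e^{|u-u'|}S_{u'v}$. The second follows from Cauchy–Schwarz.

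## S2. Solutions in the Ridge-less Limit

**Lemma 1.** $\mu(\{0\})=(1-\rho)_+$.

*Proof.* Counting ranks gives $\mu(\{0\})\ge(1-\rho)_+$. For the converse, divide $\mathbb T$ into boxes with sides between $R$ and $2R$. In each box, match as many samples as possible to distinct features. Let $k$ be the total number of pairs. The law of large numbers gives $\mathbb Ek/N_p\ge\min(1,\rho)-o_R(1)$, uniformly in $L$.

Let $Z_0$ be the $k\times k$ submatrix of $Z$ with the matched entries on its diagonal. By Cauchy–Binet,
$$\det(\lambda+H)\ge\lambda^{N_p-k}|\det Z_0|^2.$$
Jensen's formula gives $\mathbb E\log|a\zeta+b|\ge\mathbb E\log|a\zeta|$ for circularly symmetric $\zeta$. Condition on the positions and apply this to each diagonal entry in turn. We obtain $\mathbb E\log|\det Z_0|^2\ge-C_{R,W}N_p$.

Let $L\to\infty$, using the bounded first moments for uniform integrability. For $\lambda<1$,
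$$\big((1-\rho)_++o_R(1)\big)\log\lambda-C_{R,W}\le\int\log(\lambda+x)\,d\mu\le\mu(\{0\})\log\lambda+\rho.$$
Divide by $\log\lambda$, let $\lambda\to0$, and then let $R\to\infty$. ∎

**Proof of Theorem 1.** Put $\nu_0=\int_{x>0}x^{-1}d\mu\in(0,\infty]$. By Lemma 1, both $\lambda\nu$ and $\int\lambda^2(\lambda+x)^{-2}d\mu$ tend to $(1-\rho)_+$. By monotone convergence, $\int x(\lambda+x)^{-2}d\mu\to\nu_0$.

If $\alpha<1$, then $J\to(1-\alpha)(1+\nu_0)$. If $\alpha>1$, then $\bar\chi=\alpha\lambda\int_{x>0}(\lambda+x)^{-1}d\mu$, so $J\to(\alpha-1)\nu_0$. Substituting in Eq. (1) gives the table. ∎

## S3. Linear Response

Throughout the remaining sections, $L$ is sufficiently large in terms of $\lambda$, $\alpha$ and $W$.

Define the symmetric nonnegative matrix
$$Q_{uu'}=\rho\sum_v\frac{\pi_{uv}\pi_{u'v}}{m_v}.$$
Its row sums are at most $1-\eta$, where $\eta=\lambda/(\lambda+\rho)$. Differentiating Eq. (2) gives
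$$dt_v=\frac{dm_v}{m_v}+\frac\rho{m_v}\sum_u\pi_{uv}(d\tau_u-d\log\rho),\qquad d\tau_u=\sum_v\pi_{uv}\,dt_v,$$
and hence
$$[(I-Q)\,d\tau]_u=\sum_v\pi_{uv}\frac{dm_v}{m_v}-(Q\mathbf 1)_u\,d\log\rho.$$
Since $(I-Q)^{-1}$ has nonnegative entries, **every $\tau_u$ and $t_v$ is increasing in every coordinate of $m$.**

Write $m_v=|\mathbf x_v|^2/2W$, with independent standard Gaussians $\mathbf x_v\in\mathbb R^{2W}$. For $p\in\mathbb R^{\mathbb T}$, put $g=(I-Q)^{-1}p$. Cauchy–Schwarz gives
$$|\nabla_{\mathbf x}\langle p,\tau\rangle|^2=\frac2W\sum_v\frac1{m_v}\Big(\sum_ug_u\pi_{uv}\Big)^2\le\frac{2\alpha}W\|g\|^2.\tag{S4}$$
If $p$ is a probability vector, put $T=\|g\|_1\in[1,1/\eta]$. Then
$$\frac{\partial\langle p,\tau\rangle}{\partial\log\rho}=-(T-1).\tag{S5}$$

The set where some $\mathbf x_v$ vanishes has codimension at least two, and the gradient in (S4) is bounded off this set. Thus $\tau$ extends to a Lipschitz function of $\mathbf x$. Inequalities obtained by integrating along generic segments hold for all endpoints by continuity.

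**Lemma 2.** For every $m$ and every $f$, we have $\|\nabla f\|^2\le C\langle f,(I-Q)f\rangle$.

*Proof.* Put $\bar f_v=\rho\sum_u\pi_{uv}f_u/m_v$ and $\bar f_\emptyset=0$. Let
$$E_u=\sum_{v\in\mathbb T\cup\{\emptyset\}}\pi_{uv}(f_u-\bar f_v)^2.$$
Expanding the squares gives
$$\sum_uE_u=\langle f,(I-Q)f\rangle-\alpha\lambda\sum_vs_v\bar f_v^2.$$
For neighbors $u\sim u'$, (S3) implies $\pi_{uv}\le e^2\pi_{u'v}$ for all $v$, including $\emptyset$. Hence $(f_u-f_{u'})^2\le2E_u+2e^2E_{u'}$. Sum over the edges. ∎

**Lemma 3.** Let $p$ be a probability vector and $h>0$. Then
$$\|\nabla(g\wedge h)\|^2\le Ch,\qquad
\|g\|^2\le\begin{cases}C,&d\ge5,\\ C\log(2T),&d=4,\\ C\sqrt T,&d=3.\end{cases}$$
For $d=3,4$, we also have $\|(g-h)_+\|^2\le Ch^{-1/(d-2)}$.

*Proof.* We use Stampacchia's truncation argument [21]. Wherever $g>h$, the function $(I-Q)(g\wedge h)$ is nonnegative. Therefore
$$\langle g\wedge h,(I-Q)(g\wedge h)\rangle\le\langle g,(I-Q)(g\wedge h)\rangle=\langle p,g\wedge h\rangle\le h.$$
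Lemma 2 gives the first bound.

Let $N(h)=\#\{g>h\}\le T/h$, and suppose $d\ge3$. If $h\ge2T/V$, the Sobolev inequality applies to $((g\wedge2h)-h)_+$ and gives $h^2N(2h)^{(d-2)/d}\le Ch$. If $h<2T/V$, then $h<2/(\eta V)$, so $N(2h)\le V\le h^{-d/(d-2)}$ for large $L$. Thus, for all $h$,
$$N(h)\le\min\big(T/h,\;Ch^{-d/(d-2)}\big).$$
In particular, $N(h)=0$ for $h>C$. The remaining claims follow from $\|g\|^2=\int_0^\infty2yN(y)\,dy$ and $\|(g-h)_+\|^2\le\int_h^\infty2yN(y)\,dy$. ∎

## S4. Upper Bounds in Theorem 2

### A. Dimensions $d\ge5$

Apply (S4) and Lemma 3 with $p$ the point mass at $0$. They give
$$\tau_0(\mathbf x)-\tau_0(\mathbf x')\le\sqrt{C\alpha/W}\,|\mathbf x-\mathbf x'|\le\tfrac14|\mathbf x-\mathbf x'|^2+C\alpha/W.$$
Maurey's inequality yields $J\le e^{C\alpha/W}$. ∎

### B. Dimensions $d=2,3,4$

From here on, $0<\varepsilon\le1/4$ and $\lambda\le1$. **Upper signs refer to $\alpha<1$ and lower signs to $\alpha>1$**, so that $\rho=1\pm\varepsilon$.

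Let $\rho'=1\pm\varepsilon/2$ and $r=|\mathbf x-\mathbf x'|$. Move linearly from $(\mathbf x',\log\rho')$ to $(\mathbf x,\log\rho)$ in unit time. By (S4) and (S5), the derivative of $\pm\langle p,\tau\rangle$ along this path is at most
$$Cr\|g\|/\sqrt W-\varepsilon(T-1)/3.\tag{S6}$$
We claim that
$$\pm\tau_0(\mathbf x,\rho)\le\pm\tau_0(\mathbf x',\rho')+r^2/4+A,\tag{S7}$$
with $A=1+(C/W)\log(1/\varepsilon)$ for $d=4$, $A=C/\varepsilon$ for $d=3$, and $A=C/\varepsilon^3$ for $d=2$.

For $d=3,4$, take $p$ to be the point mass at $0$. Bound (S6) by $r^2/4+C\|g\|^2/W-\varepsilon(T-1)/3$, insert Lemma 3, and maximize over $T\ge1$.

For $d=2$, take $p$ uniform on a square of side $R\le L$ containing $0$. Lemma 2 gives $\|\nabla g\|^2\le C\langle g,p\rangle\le CT/R^2$. Nash's inequality then gives $\|g\|^2\le CT^{3/2}/R+1$. By (S3), $|\tau_0-\langle p,\tau\rangle|\le2R$. Maximizing (S6) over $T$ therefore yields
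$$\pm\big(\tau_0(\mathbf x,\rho)-\tau_0(\mathbf x',\rho')\big)\le4R+1+Cr+\frac{Cr^4}{R^2\varepsilon^3}.$$
With $R=1+\lfloor r^{4/3}/\varepsilon\rfloor$, this is at most $C(1+r^{4/3}/\varepsilon)\le r^2/4+C/\varepsilon^3$. If this $R$ exceeds $L$, use the point mass and $\|g\|\le1/\eta$ instead. The difference is then at most $Cr/\lambda$, which is at most $r^2/4$ for large $L$. This proves (S7).

Let primes denote susceptibilities at $\rho'$, and apply Maurey's inequality.

- For $\alpha<1$, it gives $(1+\nu)\bar\chi'\le e^A$. By (S2), $\bar\chi'\ge\varepsilon/3$, while $\bar\chi\to\varepsilon/\rho$.
- For $\alpha>1$, it gives $\bar\chi(1+\nu')\le e^A$. By (S2), $\lambda\nu'\ge\varepsilon/2$, while $\lambda(1+\nu)\to\varepsilon$.

In both cases $J_0\le3e^A$. ∎

## S5. Range of the Effective Interaction

The lower bounds require control of how far $\pi_u$ extends. Define
$$\ell_u=\log\Big(e+\sum_{v\in\mathbb T}\pi_{uv}e^{|u-v|/4}\Big)\ge1.$$

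**Lemma 4.** In every dimension, $\mathbb E\ell_0\le C+\log J$. If $d=3$, then $\mathbb E\ell_0^{5/3}\le C$. If $d=4$, then $\mathbb E\ell_0^2\le C$.

*Proof.* By (S3), $\mathbb Ee^{\ell_0/2}\le C\sqrt J$. Jensen's inequality gives the first claim.

Let $d\in\{3,4\}$, and let $g^w$ be the column of $(I-Q)^{-1}$ indexed by $w$. By Lemma 3,
$$\|g^w-g^0\|^2\le2\|g^w\wedge h-g^0\wedge h\|^2+Ch^{-1/(d-2)}.$$
The matrix $(I-Q)^{-1}$ is symmetric and has a translation-invariant law. So $(g^w_u,g^0_u)$ has the same law as $(g^0_{w-u},g^0_{-u})$. Consequently,
$$\mathbb E\|g^w\wedge h-g^0\wedge h\|^2=\mathbb E\sum_u\big(g^0_{u+w}\wedge h-g^0_u\wedge h\big)^2\le C|w|^2h.$$
Choose $h=(C'/y)^{d-2}$ with $C'$ large. Markov's inequality gives
$$\mathbb P\big(\|g^w-g^0\|^2>y\big)\le C|w|^2y^{1-d}.$$
Since $7/2<2(d-1)$, the $L^{7/2}$ norm of $\|g^w-g^0\|$ is at most $C|w|^{1/(d-1)}$. The increment $\tau_w-\tau_0$ has mean zero. By (S4) and Pisier's inequality,
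$$\mathbb P\big(\tau_w-\tau_0\ge|w|/5\big)\le\begin{cases}C|w|^{-7/4},&d=3,\\ C|w|^{-7/3},&d=4.\end{cases}\tag{S8}$$

Let $Y=\max_v(\tau_v-\tau_0-|v|/2)\ge0$. If $Y>0$ is attained at $v$, then (S3) gives $Y\le|v|/2$. It also shows that each of the at least $c|v|^d$ sites $w$ with $|w-v|\le|v|/4$ satisfies $\tau_w-\tau_0\ge|w|/5$. For $q\in[1,2]$ it follows that
$$Y^q\le C\sum_{w\ne0}|w|^{q-d}\,\mathbf 1\{\tau_w-\tau_0\ge|w|/5\}.$$
By (S8), $\mathbb EY^{5/3}\le C$ for $d=3$, and $\mathbb EY^2\le C$ for $d=4$.

Finally, Eq. (2) gives $s_v\le Cm_v/\chi_v$. Hence $\pi_{0v}\le Cm_ve^{\tau_v-\tau_0-|v|}$, and
$$\ell_0\le C+Y+\log\Big(1+\sum_vm_ve^{-|v|/4}\Big).$$
The last term has a bounded second moment. ∎

## S6. Lower Bounds in Theorem 2

We may assume $J_0<\infty$. We write $o(1)$ for terms that vanish when $L\to\infty$ and then $\lambda\to0$, with all other parameters fixed. Define the following local quantities:

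| | $\omega_v$ | $a_v$ | $b_v$ |
|---|---|---|---|
| $\alpha<1$ | $-\log\big(\lambda+\rho(S\chi)_v\big)$ | $\rho\chi_v$ | $\lambda s_v$ |
| $\alpha>1$ | $\log\big(1+\rho(S\chi)_v/\lambda\big)$ | $\lambda s_v$ | $\rho\chi_v$ |

Equation (S2), Lemma 1 and the bound $(S\chi)_v\ge c\chi_v$ give
$$\omega_v\ge-1,\qquad\mathbb Ee^{\omega_v}\le CJ_0/\varepsilon+o(1),\qquad\mathbb Ea_v=\varepsilon+o(1),\qquad\mathbb Eb_v=o(1).\tag{S9}$$

### A. Effect and Cost of a Tilt

Let $B$ be a cube and $0<\delta\le1/2$. Put $m'=(1\pm\delta\mathbf 1_B)m$, and let primes now denote the solution for $m'$. Define
$$\mathcal I=(m'-m)\cdot(t'-t).$$
For $\phi\ge0$ supported in $B$, draw $v$ from $\pi_u$ and put $U=\pm(\phi_v-\phi_u)$, with $U=0$ when $v=\emptyset$. Define
$$\Gamma_u=\log\mathbb E_{\pi_u}e^U-\mathbb E_{\pi_u}U\le\mathbb E_{\pi_u}(e^U-1-U).$$

**Lemma 5.** For every $m$,
$$\mathcal I=\delta\sum_{v\in B}m_v\big(\omega'_v-\omega_v+|\log(1\pm\delta)|\big),\tag{S10}$$
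$$\mathcal I\ge\rho\sum_{u,v}\big(\sqrt{\pi'_{uv}}-\sqrt{\pi_{uv}}\big)^2,\tag{S11}$$
$$\mathcal I\ge\sum_v(\delta m_v-a_v)\phi_v-\rho\sum_u\Gamma_u-e^{2\|\phi\|_\infty}\sum_{v\in B}b_v.\tag{S12}$$

*Proof.* Equation (S10) follows by taking logarithms in Eq. (2).

For (S11), substitute $m_v=\lambda s_v+\rho\sum_u\pi_{uv}$ in $\mathcal I$. With $t_\emptyset=0$, we have $\log(\pi'_{uv}/\pi_{uv})=(t'_v-t_v)-(\tau'_u-\tau_u)$. Since $\pi_u$ and $\pi'_u$ both have mass one,
$$\mathcal I=\lambda\sum_v(s'_v-s_v)(t'_v-t_v)+\rho\sum_u\sum_{v\in\mathbb T\cup\{\emptyset\}}(\pi'_{uv}-\pi_{uv})\log\frac{\pi'_{uv}}{\pi_{uv}}.$$
Now use $(x-y)\log(x/y)\ge(\sqrt x-\sqrt y)^2$.

For (S12), put $f=\pm\phi$. Convexity, used at $t'$ and then at $t$, gives
$$\Phi(t+f)\ge\Phi(t)+m\cdot(t'-t)+m'\cdot(t+f-t').$$
Hence $\mathcal I\ge\delta\,m\cdot\phi-[\Phi(t+f)-\Phi(t)-m\cdot f]$. The bracket equals
$$\lambda\sum_vs_v(e^{f_v}-1-f_v)+\rho\sum_u\Big[\log\big(\mathbb E_{\pi_u}e^U+\chi_u(e^{-f_u}-1)\big)-\mathbb E_{\pi_u}U+\chi_uf_u\Big].$$
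For the upper sign, the first sum is at most $e^{\|\phi\|_\infty}\sum_Bb_v$, and the second is at most $\sum_u(\rho\Gamma_u+a_u\phi_u)$. For the lower sign, the first sum is at most $\sum_va_v\phi_v$. The second is at most $\rho\sum_u\Gamma_u+e^{2\|\phi\|_\infty}\sum_Bb_u$, because $\mathbb E_{\pi_u}e^U\ge e^{-\|\phi\|_\infty}$. ∎

**Lemma 6.** Let $m'_v=(1+\delta(v))m_v$, with deterministic $|\delta(v)|\le1/2$. Put $\mathcal K=2W\sum_v\delta(v)^2$. Then, for every $F\ge0$,
$$\mathbb EF(m')\le e^{\mathcal K/2}\big(\mathbb EF(m)^2\big)^{1/2}.$$
Moreover,
$$\mathbb E[m_v\,\omega_v(m')]\le\log(J_0/\varepsilon)+\mathcal K+C+o(1).$$

*Proof.* Let $\mathcal L$ be the density of the law of $m'$ relative to that of $m$. A Gamma integral gives $\mathbb E\mathcal L^2=\prod_v(1-\delta(v)^2)^{-W}\le e^{\mathcal K}$. Cauchy–Schwarz gives the first claim.

The left side of the second claim is $\mathbb E[\mathcal L'\omega_v]$, where $\mathcal L'=\mathcal Lm_v/(1+\delta(v))$ is a probability density. The same integral gives $\mathbb E\mathcal L'^2\le8e^{\mathcal K}$. The entropy inequality and Jensen's inequality give
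$$\mathbb E[\mathcal L'\omega_v]\le\log\mathbb Ee^{\omega_v}+\mathbb E[\mathcal L'\log\mathcal L']\le\log\mathbb Ee^{\omega_v}+\log\mathbb E\mathcal L'^2.$$
Now use (S9). ∎

### B. Dimensions $d=1,2,3$

Let $B$ have side $R\ge\max(1+\log J_0,\varepsilon^{-1/d})$. Take $\delta=2\varepsilon$ and $\phi_v=\gamma\,\mathrm{dist}(v,B^c)$, with $0<\gamma\le1/8$. Then $\sum_v\phi_v\ge c\gamma R^{d+1}$ and $\|\phi\|_\infty\le R$.

We first bound $\Gamma_u$. Under $\pi_u$, let $X=|u-v|/(4\ell_u)$, with $X=0$ at $\emptyset$. Jensen's inequality gives $\mathbb E_{\pi_u}e^X\le e$, and we have $|U|\le4\gamma\ell_uX$. A further use of Jensen's inequality gives $\Gamma_u\le8\gamma\ell_u$. If $\gamma\ell_u\le1/8$, we also have $\Gamma_u\le\mathbb E_{\pi_u}U^2e^{|U|}\le C(\gamma\ell_u)^2$. Together,
$$\Gamma_u\le C(\gamma\ell_u)^q\qquad\text{for every }q\in[1,2].$$

Use this bound for the at most $CR^d$ sites within distance $4R$ of $B$. For the other sites, $\Gamma_u\le e^R\sum_{v\in B}\pi_{uv}$. In our limit $J\le e^R$ eventually, so by (S3) their total expected contribution is at most
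$$R^de^{3R/2}\sum_{|r|>4R}e^{-|r|/2}\le C.$$

Take expectations in (S12) and divide by $\delta R^d$. Bound the left side using (S10), (S9) and Lemma 6. The result is
$$\log(J_0/\varepsilon)\ge c\gamma R-\frac{C\gamma^qK_q}\varepsilon-CW\varepsilon^2R^d-C,\tag{S13}$$
where $K_q=\limsup_{\lambda\to0}\limsup_{L\to\infty}\mathbb E\ell_0^q$. By Lemma 4, $K_1\le C+\log J_0$, and $K_{5/3}\le C$ when $d=3$.

**Case $d=1$.** Take $q=1$ and $\gamma=1/8$. If $W\varepsilon^2$ is sufficiently small, the right side of (S13) tends to infinity with $R$. This contradicts $J_0<\infty$.

**Case $d=2$.** Take $q=1$, $\gamma=1/8$ and $R=\lceil\kappa/(W\varepsilon^2)\rceil$, with $\kappa$ a small constant. Either $1+\log J_0>R$, or (S13) gives
$$\log(J_0/\varepsilon)+C(1+\log J_0)/\varepsilon\ge cR.$$
In both cases, $\log J_0\ge c/(W\varepsilon)$ for small $\varepsilon$.

**Case $d=3$.** Take $q=5/3$, $R=\lceil\kappa/\varepsilon\rceil$ and $\gamma=c'\kappa^{3/2}$, with $c'$ a small constant. Either $1+\log J_0>R$, or (S13) gives
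$$\log(J_0/\varepsilon)\ge(c\kappa^{5/2}-CW\kappa^3)/\varepsilon-C.$$
Choose $\kappa$ to be a small multiple of $W^{-2}$. In both cases, $\log J_0\ge c_W/\varepsilon$ for small $\varepsilon$. ∎

### C. Dimension $d=4$

We may assume $J_0\le1/\varepsilon$. Let $\kappa$ be a small constant, and let $\varepsilon$ be small in terms of $\kappa$ and $W$.

**Nested tilts.** Choose powers of two $R_j=2^{-j}R_0$, for $0\le j\le n$, such that
$$\varepsilon^{-1/6}\le R_n\le R_0\le\varepsilon^{-1/3},\qquad n\ge c\log(1/\varepsilon).$$
Let $B_0$ be a cube of side $R_0$. Independently of $m$, choose $B_{j+1}$ uniformly among the $16$ dyadic subcubes of $B_j$. Define
$$\delta_j=\frac\kappa{WR_j^2},\qquad m^{(0)}=m,\qquad m^{(j+1)}=(1\pm\delta_j\mathbf 1_{B_j})\,m^{(j)}.$$
Then $4\varepsilon\le\delta_j\le\varepsilon^{1/3}$. On $B_j$ we have $m^{(j)}=k_jm$, with a deterministic $k_j\in[1/2,2]$. Superscripts $(j)$ denote the solution for $m^{(j)}$, and expectations include the choice of cubes.

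The $\delta_j$ grow geometrically. Given the cubes, Lemma 6 therefore applies to each $m^{(j)}$ with
$$\mathcal K\le CW\sum_{i<n}\delta_i^2R_i^4=C\kappa^2n/W\le\log(1/\varepsilon).$$
Together with (S3) and (S9), it gives, conditionally on the cubes,
$$\mathbb E\pi^{(j)}_{uv}\le\varepsilon^{-1}e^{-|u-v|/4},\qquad\mathbb Eb^{(j)}_v=o(1).\tag{S14}$$
For the second bound, note that $b_v\le\max(m_v,\rho)$, so $\mathbb Eb_v^2=o(1)$. The monotonicity in Sec. S3 gives $a^{(j)}_v\le a_v$.

Let $\Lambda=C_1\log(1/\varepsilon)$, with $C_1$ a large constant. Define
$$\Omega_j=\mathbb E\,\frac1{|B_j|}\sum_{v\in B_j}m_v\omega^{(j)}_v,\qquad
D_j=\mathbb E\,\frac1{|B_j|}\sum_{u\in B_j}\sum_{|v-u|\le\Lambda}\pi^{(j)}_{uv}|u-v|^2.$$
The field $m^{(j+1)}$ does not depend on the choice of $B_{j+1}$ inside $B_j$. Hence $\Omega_{j+1}$ and $D_{j+1}$ are unchanged if their averages are taken over $B_j$.

Let $\mathcal I_j$ be the quantity of Lemma 5 for the step from $m^{(j)}$ to $m^{(j+1)}$. By (S10) and Lemma 6,
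$$\frac{\mathbb E\mathcal I_j}{\delta_j|B_j|}=k_j\big(\Omega_{j+1}-\Omega_j+|\log(1\pm\delta_j)|\big),\tag{S15}$$
$$-1\le\Omega_j\le\log(J_0/\varepsilon)+C\kappa^2n/W+C+o(1).\tag{S16}$$

**The interaction range stays bounded.** Lemma 4 gives $D_0\le C\,\mathbb E\ell_0^2\le C$. By Minkowski's inequality, (S11), (S15) and (S16),
$$\sqrt{D_{j+1}}-\sqrt{D_j}\le C\Lambda\sqrt{\mathbb E\mathcal I_j/|B_j|}\le C\Lambda\sqrt{\delta_j\log(1/\varepsilon)}.$$
The sum of the right side over $j$ tends to zero with $\varepsilon$. Thus $D_j\le C$ for every $j$.

**Each scale contributes a fixed gain.** Let $B_j^\circ$ be the concentric cube of side $R_j/2$. For $0<y\le1$, take
$$\phi_v=\frac y{R_j}\,\mathrm{dist}\big(v,(B_j^\circ)^c\big)\le1.$$
Then $\Gamma_u\le\sum_v\pi^{(j)}_{uv}(\phi_v-\phi_u)^2$. Since $\Lambda\le R_j/4$, every nonzero term with $|u-v|\le\Lambda$ has $u\in B_j$. By (S14), the terms with $|u-v|>\Lambda$ have total expectation at most $\varepsilon$ when $C_1$ is large. So (S12) gives
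$$\mathbb E\mathcal I_j\ge c\,\delta_jy|B_j|-Cy^2R_j^{-2}|B_j|D_j-C\varepsilon-o(1).$$
Choose $y$ to be a small multiple of $\delta_jR_j^2=\kappa/W$. Then (S15) yields
$$\Omega_{j+1}-\Omega_j\ge c\kappa/W-2\delta_j.\tag{S17}$$

**The initial height.** Jensen's inequality gives $\Omega_0\ge-\log\mathbb E[m_0e^{-\omega_0}]$. For $\alpha>1$, this expectation equals $\lambda\nu=\varepsilon+o(1)$. For $\alpha<1$, the variable $e^{-\omega_0}$ decreases in $m_0$. By Chebyshev's association inequality, the expectation is then at most $\lambda+\rho\bar\chi=\varepsilon+o(1)$. In both cases, $\Omega_0\ge\log(1/\varepsilon)-o(1)$.

Sum (S17) over $j$ and compare with (S16) at $j=n$:
$$\log J_0\ge(c\kappa-C\kappa^2)\,n/W-C.$$
The constants $c$ and $C$ here do not depend on $\kappa$ or $W$. Fixing $\kappa$ small gives $J_0\ge c\,\varepsilon^{-c/W}$. This completes the proof of Theorem 2. ∎
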